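# Sharp Convergence Rates for Riemannian Denoising Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang, Schütte and Li proved that, for each fixed $C^1$ network, the training loss of Riemannian Denoising Diffusion Probabilistic Models (RDDPMs) tends to a score-matching objective as the number of steps $N$ grows. We show that the loss agrees with this objective, evaluated on the time grid, to first order in the step size. This holds for every data distribution and uniformly over bounded measurable networks, and the order is optimal. Under a symmetric acceptance rule for the projection, we also bound the discretization error in relative entropy, with universal constants and no dependence on the ambient dimension. On the $d$-sphere this gives a number of steps linear in $d$ up to logarithms, for arbitrary data with early stopping. Finally, we compute the exact leading term of the smallest attainable variational bound. That bound is $O(1/N)$ if and only if the data have finite Fisher information.

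## 1. Introduction

Diffusion models generate data by reversing a noising process. They are trained either through a variational bound for a Markov chain [13] or by matching the score of a diffusion [16]. In Euclidean space the two approaches are closely related at every step size, because the chain can sample the diffusion exactly.

Many data sets in the sciences satisfy constraints and therefore lie on a submanifold. For such data, Liu, Zhang, Schütte and Li [15] introduced RDDPMs, whose Markov chains use the projection scheme of [9]. The construction has since been extended to other constraints and dynamics [14]. The main theorem of [15] identifies the limit of the RDDPM loss with a Riemannian score-matching objective, and its corollary does the same for the relative entropy between path measures. Both concern one fixed $C^1$ network, and neither gives a rate.

Quantitative results are known for related models.

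- In Euclidean space, Benton et al. [3] obtain bounds nearly linear in the dimension, and Conforti et al. [10] obtain first-order bounds under finite Fisher information. Chen et al. [8] give a path-space lower bound, and Akhtar et al. [1] expand the one-step variational loss.
- On compact manifolds, De Bortoli et al. [11] prove Wasserstein bounds for a geodesic sampler. Xu et al. [19] prove a total variation bound with discretization term $\sqrt{hT}\,\mathrm{poly}(d,\delta^{-1})$, where $h$ is the step size, $T$ the horizon and $\delta$ the early stopping time. They leave polylogarithmic dependence on $\delta$ open.
- Vu and Rebentrost [18] reach nearly linear dimension dependence on complex projective space by using its symmetries. Weak and strong orders of geodesic Euler schemes are established in [5, 21].

These results do not cover RDDPMs. Their forward chain is itself an approximation of the diffusion and need not be reversible, and the network is trained on this chain.

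In this work, we analyze the chain directly. Our contributions are the following.

- We prove the continuous-time limit of [15] with the optimal rate, for arbitrary data and arbitrary step sequences, and with no regularity of the network beyond boundedness (Theorem 4.1).
- We give a finite-$N$ version for all square-integrable networks, with explicit dependence on the dimension and on one geometric scale (Theorem 4.3). It bounds the sampling error by the excess training loss, a mixing term, and a discretization term polylogarithmic in $\delta$ (Corollary 4.4).
- We determine the exact leading term of the optimized variational bound, with necessary and sufficient conditions on the data (Theorem 4.5).

The last two results use a symmetric acceptance rule, described in Section 3.1. Examples on the circle and the torus show that the bounds are sharp.

Several ideas in the proofs are borrowed. Splitting the time interval to handle measurable test functions goes back to Bally and Talay [2]. Writing a score as a conditional expectation is the Blachman–Stam argument [6]. Telescoping the Fisher information and using geometric steps follow [3, 10], and interpolating within one step follows [17]. The main new ingredient is a dissipation inequality for the Fisher information along the projection chain itself (Lemma B.1).

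## 2. Background

### 2.1. Riemannian submanifolds

Let $\mathcal M=\{\xi=0\}\subset\mathbb R^n$ be a compact connected $d$-dimensional level set of a smooth map $\xi:\mathbb R^n\to\mathbb R^{n-d}$ whose Jacobian has full rank on $\mathcal M$. We write $T_x$ for the tangent space, $P_x$ for the orthogonal projection onto it, and $dx$ for the volume measure. The operators $\nabla,\nabla^2,\operatorname{div},\Delta$ are those of $\mathcal M$.

Let $b$ be a smooth drift. Only the tangential parts of drifts and networks enter the loss, so we take all of them to be tangent.

Near $x$, the manifold is a graph $\Phi_x(u)=x+u+f_x(u)$ over $T_x$, with $f_x(u)\perp T_x$, $f_x(0)=0$ and $Df_x(0)=0$. We fix $\kappa>0$ such that each $\Phi_x$ is defined for $|u|<1/\kappa$, its image contains $\{y\in\mathcal M:|y-x|<1/\kappa\}$, and
$$
\|D^2f_x\|\le\kappa,\qquad \|D^3f_x\|\le\kappa^2,\qquad |b|\le\kappa d,\qquad \|Db\|\le\kappa^2d. \tag{2.1}
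$$
These are operator norms, and $Db$ is the derivative of $b:\mathcal M\to\mathbb R^n$. Such a $\kappa$ exists by compactness.

For $r=|x-y|<1/\kappa$ we use throughout the notation
$$
u=P_x(y-x),\qquad w=P_y(x-y),\qquad F=Df_x(u),\qquad B=\mathrm{Id}+F:T_x\to T_y .
$$
Taylor's formula and $T_y=B\,T_x$ give
$$
\|F\|\le\kappa r,\qquad |f_x(u)|\le\kappa r^2/2,\qquad r\le2|u|,\qquad \|P_y(\mathrm{Id}-P_x)\|\le\kappa r. \tag{2.2}
$$
We have $B=D\Phi_x(u)=(P_x|_{T_y})^{-1}$, so its adjoint is $B^\top=(P_y|_{T_x})^{-1}=D\Phi_y(w)$. The function
$$
J(x,y)=|\det(P_x|_{T_y})|=\det(\mathrm{Id}+F^\top F)^{-1/2}
$$
is symmetric. It satisfies $du=J\,dy$ for fixed $x$, and $dw=J\,dx$ for fixed $y$.

We denote relative entropy by $H(\cdot\,|\,\cdot)$ and set
$$
\operatorname{Ent}(q)=\int q\log q,\qquad I(q)=4\int|\nabla\sqrt q|^2 .
$$
Both equal $+\infty$ when $q$ lacks the required density or derivative, and both are weakly lower semicontinuous. The Gaussian density on a tangent space with mean $m$ and covariance $h\,\mathrm{Id}$ is $\gamma_{m,h}$.

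### 2.2. The limiting diffusion

Let $L=\frac12\Delta+b\cdot\nabla$. Its transition density $p_\tau(x,y)$ is smooth and positive. For a data distribution $q_0$, which may be any probability measure, put $p_\tau=\mathrm e^{\tau L^*}q_0$.

Let $\mathcal D^j$ denote the smooth differential operators of order at most $j$. Let $\|\cdot\|_{m,1}$ be the norm of $W^{m,1}$, and $\|\cdot\|_1$ the $L^1$ or total variation norm. We use the standard parabolic estimates
$$
\|D_1\mathrm e^{\tau L^*}D_2\rho\|_1\le C\tau^{-(i+j)/2}\|\rho\|_1,\qquad
\|\mathrm e^{\tau L^*}\rho\|_{W^{m+1,2}}\le C\tau^{-1/2}\|\rho\|_{W^{m,2}}, \tag{2.3}
$$
for $D_1\in\mathcal D^i$, $D_2\in\mathcal D^j$, $m\in\mathbb Z$ and bounded $\tau>0$. The first follows from the heat kernel expansion [4, Chapter 2]. The second follows from analyticity of the semigroup and elliptic regularity.

For a bounded vector field $s$, the score-matching objective at time $\tau$ is
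$$
\begin{aligned}
\mathcal L_\tau(s)&=\int\Big[\tfrac12|s-\nabla\log p_\tau|^2+\big(b-\tfrac12\nabla\log p_\tau\big)\cdot\nabla\log p_\tau\Big]p_\tau\\
&=\int\Big[\tfrac12|s|^2p_\tau-(s-b)\cdot\nabla p_\tau\Big].
\end{aligned} \tag{2.4}
$$

## 3. Method

This section recalls the construction of [15] and specifies how the projection is solved.

### 3.1. Projection scheme

A step of size $h$ from $x$ with drift $b$ draws a standard Gaussian $v\in T_x$ and sets $u=hb(x)+\sqrt h\,v$. It then solves $\xi(y)=0$ for $y\in x+u+T_x^\perp$. If the solver fails, $v$ is redrawn.

We call a solver *admissible* if, for some $r_0>0$, it returns $\Phi_x(u)$ whenever $|u|\le r_0$. For larger $u$ it may fail or return any solution. Newton's method, run to convergence, is admissible.

The relative entropy of path measures is finite only if the reverse solver can undo almost every forward move. The same issue is known in constrained Monte Carlo methods [20]. For statements about entropy we therefore use a particular admissible solver, the *symmetric rule*. It accepts $y=\Phi_x(u)$ with probability
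$$
\chi(x,y)=\zeta(\kappa^2|x-y|^2)^2
$$
and fails otherwise. Here $\zeta$ is a fixed smooth, nonincreasing, log-concave function, equal to $1$ on $(-\infty,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$. The tail function of a smooth log-concave bump density is an example. The transition density is
$$
K_h(x,y)=Z_h(x)^{-1}\chi(x,y)\,J(x,y)\,\gamma_{hb(x),h}(u), \tag{3.1}
$$
where $Z_h(x)\le1$ is the acceptance probability.

### 3.2. Forward and reverse processes

Fix step sizes $h_0,\dots,h_{N-1}$; in the notation of [15], $h_k=\sigma_k^2=\beta_{k+1}^2$. Put $\tau_k=\sum_{j<k}h_j$ and $\bar h=\max_kh_k$.

The forward chain starts from $x^{(0)}\sim q_0$ and uses drift $b$. Its noise variables are $v^{(k)}$, its marginals are $q_k$, and its path law is $\mathbb Q^{(N)}$. Expectations refer to this chain.

The reverse chain starts from a prior $p_{\rm pr}$. It moves from $x^{(k+1)}$ to $x^{(k)}$ with step $h_k$ and drift $s_{k+1}-b$, where the vector fields $s_1,\dots,s_N$ form the network. Its marginals are $\hat q_k$ and its path law is $\mathbb P^{(N)}$.

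### 3.3. Training objective

In expressions for step $k$ we write $(x,y)=(x^{(k)},x^{(k+1)})$. The loss is
$$
\mathrm{Loss}^{(N)}=\sum_{k=0}^{N-1}\frac1{2h_k}\mathbb E\big|P_y(x-y)-h_k(s_{k+1}-b)(y)\big|^2 .
$$
Let $\lambda_k(s_{k+1})$ be the $k$-th summand minus $\frac12\mathbb E|v^{(k)}|^2$. It is minimized by
$$
s^*_{k+1}(y)=b(y)+h_k^{-1}\mathbb E[P_y(x-y)\mid y].
$$

For the symmetric rule, define
$$
\mathcal B_k(s)=\lambda_k(s)+\operatorname{Ent}(q_k)-\operatorname{Ent}(q_{k+1})-\mathbb E\log Z_{h_k}(x),\qquad \Gamma_k=\mathcal B_k(s^*_{k+1}).
$$
Since $\lambda_k$ is quadratic,
$$
\mathcal B_k(s)=\Gamma_k+\tfrac{h_k}2\,\mathbb E|s(y)-s^*_{k+1}(y)|^2. \tag{3.2}
$$
The symmetric factors $\chi$ and $J$ cancel in the ratio of path densities. Hence
$$
H(\mathbb Q^{(N)}|\mathbb P^{(N)})=H(q_N|p_{\rm pr})+\sum_k\Big[\mathcal B_k(s_{k+1})+\mathbb E\log\bar Z_k(y)\Big], \tag{3.3}
$$
where $\bar Z_k\le1$ is the reverse acceptance probability. For bounded networks and small steps, $\log Z_{h_k}$ and $\log\bar Z_k$ are $O(\mathrm e^{-c/h_k})$.

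Dropping $\log\bar Z_k$ from (3.3) gives the variational bound of [15], shifted by $\operatorname{Ent}(q_0)$. Thus $\sum_k\Gamma_k$ is the part of that bound which no network and no prior can remove.

Finally, the conditional density of $w$ given $y$ is
$$
\nu_y(w)=\frac{q_k(x)K_{h_k}(x,y)}{J(x,y)\,q_{k+1}(y)},\qquad x=\Phi_y(w).
$$
Substituting (3.1) gives
$$
\mathcal B_k(s)=\mathbb E\,H\big(\nu_y\,\big|\,\gamma_{h_k(s-b)(y),h_k}\big)-\mathbb E\log\chi(x,y). \tag{3.4}
$$
In particular, $\Gamma_k\ge0$.

## 4. Theoretical results

Our first result is a uniform, quantitative form of [15, Theorem 4.1].

**Theorem 4.1.** *Fix $\mathcal M$, $b$, $\bar\tau>0$ and an admissible solver. There are $C,h_*>0$ with the following property. For every probability measure $q_0$, all step sizes with $\bar h\le h_*$ and $\tau_N\le\bar\tau$, and all bounded Borel vector fields $s_1,\dots,s_N$,*
$$
\Big|\mathrm{Loss}^{(N)}-\frac12\sum_{k=0}^{N-1}\mathbb E|v^{(k)}|^2-\sum_{k=0}^{N-1}h_k\mathcal L_{\tau_{k+1}}(s_{k+1})\Big|\le C\bar h\Big(1+\max_k\|s_k\|_\infty^2\Big). \tag{4.1}
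$$
*For the symmetric rule, the marginals and the minimizers satisfy, for $1\le k\le N$,*
$$
\|q_k-p_{\tau_k}\|_1\le C\bar h,\qquad \|q_ks_k^*-\nabla p_{\tau_k}\|_1\le C\bar h\,\tau_k^{-1/2}. \tag{4.2}
$$

The network may depend on $N$, as a trained network does.

The schedule of [15], which we call the *standard schedule*, is $h_k=hg(t_k)^2$. Here $h=T/N$, $t_k=kh$, and $g>0$ is continuous on $[0,T]$. We put $\tau(t)=\int_0^tg^2$.

**Corollary 4.2.** *Take the standard schedule, any $q_0$, and $s_k=s_\theta(\cdot,t_k)$. Set*
$$
D_N=\mathrm{Loss}^{(N)}-\frac12\sum_k\mathbb E|v^{(k)}|^2-\int_0^T\mathcal L_{\tau(t)}\big(s_\theta(\cdot,t)\big)g(t)^2\,dt .
$$

*(a) If $s_\theta$ is bounded, Borel, and continuous in $t$, then $D_N\to0$.*

*(b) If $g$ and $s_\theta$ are Lipschitz, then $D_N=O(N^{-1}\log N)$. If also $q_0\in W^{1,1}$, then $D_N=O(N^{-1})$.*

*(c) For the symmetric rule, with $\operatorname{Ent}(q_0)<\infty$ and $p_{\rm pr}=p_{\tau(T)}$, both statements remain true with $D_N$ replaced by*
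$$
H(\mathbb Q^{(N)}|\mathbb P^{(N)})-\frac12\int_0^T g(t)^2\int_{\mathcal M}\big|s_\theta(x,t)-\nabla\log p_{\tau(t)}(x)\big|^2p_{\tau(t)}(x)\,dx\,dt .
$$

Part (a) already contains [15, Theorem 4.1].

The constant in Theorem 4.1 depends on the manifold in an unspecified way. We obtain explicit constants by measuring the network against the scores $\nabla\log q_k$ of the forward chain. Put
$$
\mathcal R_j=\sum_{k=j}^{N-1}\mathcal B_k(\nabla\log q_{k+1}).
$$

**Theorem 4.3.** *There are universal constants $c_0,C>0$ such that the following holds for the symmetric rule whenever $\kappa^2d\,\bar h\le c_0$.*

*(a) If $I(q_0)<\infty$, then*
$$
\mathcal R_0\le C\bar h\,\big(I(q_0)+\kappa^4d^3\tau_N\big).
$$

*(b) Let $q_0$ be arbitrary, $h_0=\delta$, and $h_k\le\eta\min\{\tau_k,(\kappa^2d)^{-1}\}$ for $k\ge1$. Then*
$$
\mathcal R_1\le C\eta\,d\,\Lambda,\qquad \Lambda=\log\frac1{\kappa^2d\,\delta}+\kappa^2d\,\tau_N .
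$$

*With $j=0$ in case (a) and $j=1$ in case (b), we have $\sum_{k\ge j}\Gamma_k\le\mathcal R_j$, and every network with $s_k\in L^2(q_k)$ satisfies*
$$
\bigg|\Big(\sum_{k\ge j}\mathcal B_k(s_{k+1})\Big)^{1/2}-\Big(\sum_{k\ge j}\frac{h_k}2\int|s_{k+1}-\nabla\log q_{k+1}|^2q_{k+1}\Big)^{1/2}\bigg|\le\mathcal R_j^{1/2}. \tag{4.3}
$$

This yields a sampling guarantee in terms of the quantity that is minimized in training. Define the excess loss and the mixing error by
$$
\mathcal E_j=\sum_{k\ge j}\big[\lambda_k(s_{k+1})-\lambda_k(s^*_{k+1})\big],\qquad \mu(\tau)=\log\sup_{x,y}\frac{p_\tau(x,y)}{p_{\rm pr}(y)}.
$$

**Corollary 4.4.** *In case (a) of Theorem 4.3,*
$$
H(q_0|\hat q_0)\le\mathcal E_0+\mu(\tau_N)+C\bar h\big(I(q_0)+\kappa^4d^3\tau_N\big).
$$
*In case (b), let $N\ge2$ and $h_k=\eta\min\{\tau_k,(\kappa^2d)^{-1}\}$ for $k\ge1$, with $\eta\le c_0$. Then*
$$
H(q_1|\hat q_1)\le\mathcal E_1+\mu(\tau_N-\delta)+\frac{Cd\Lambda^2}N,\qquad \mathbb E|x^{(1)}-x^{(0)}|^2\le Cd\,\delta .
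$$
*The constant $C$ is universal.*

The bound of [19] concerns a different sampler and measures the error against the score of the diffusion. Compared with it, Corollary 4.4 holds in relative entropy, has explicit powers of $d$, is polylogarithmic in $\delta$, and needs no pointwise bound on the network.

Our last result identifies the irreducible term exactly. With $\nabla b$ the covariant derivative, set
$$
\Theta(\tau)=\int\big\|\nabla^2\log p_\tau-\nabla b-(\nabla b)^\top\big\|_{\rm HS}^2\,p_\tau .
$$

**Theorem 4.5.** *Take the symmetric rule, the standard schedule and any $q_0$. Then $\sum_k\Gamma_k\to0$ if and only if $\operatorname{Ent}(q_0)<\infty$. Moreover,*
$$
\lim_{N\to\infty}N\sum_{k=0}^{N-1}\Gamma_k=\frac T4\int_0^T\Theta(\tau(t))\,g(t)^4\,dt\in[0,\infty], \tag{4.4}
$$
*and the limit is finite if and only if $I(q_0)<\infty$.*

The right side of (4.4) is intrinsic, although the projection scheme depends on the embedding.

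Appendix A proves Theorem 4.1 and Corollary 4.2. Appendix B proves Theorem 4.3 and Corollary 4.4, and Appendix C proves Theorem 4.5.

## 5. Examples

The unit sphere $S^d\subset\mathbb R^{d+1}$ and the torus $(S^1)^d\subset\mathbb R^{2d}$ have graph functions $\sqrt{1-|u|^2}-1$ and $(\sqrt{1-u_i^2}-1)_{i\le d}$. In all the examples below, $\kappa$ can therefore be taken to be a universal constant.

### 5.1. The circle

Let $b=0$, $g=1$, $q_0=(1+\cos2\vartheta)/2\pi$ and $s_\theta=\pm\cos\vartheta\,\partial_\vartheta$. Each step adds to the angle an independent symmetric increment whose sine is $\sqrt h\,v$. Hence $\mathbb E\cos2\vartheta^{(k)}=\frac12(1-2h)^k$ up to an exponentially small error. For the diffusion the value is $\frac12\mathrm e^{-2t_k}$.

On the circle $|u|=|w|$, and the terms linear in $s_\theta$ cancel when we average over the two signs. The averaged error in (4.1) is therefore, up to exponentially small terms,
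$$
\frac h8\sum_{k=1}^N\big[(1-2h)^k-\mathrm e^{-2kh}\big]=-\frac h4\int_0^Tt\,\mathrm e^{-2t}dt+O(h^2).
$$
Likewise, the average of $D_N$ is $-\frac h8\big(1-(1+T)\mathrm e^{-2T}\big)+O(h^2)$. First order is thus optimal, even for smooth data and networks.

### 5.2. The torus

Both terms in Theorem 4.3(a) are needed. Let $g=1$.

For $b=0$, formula (C.2) gives $\Theta=-\frac d{d\tau}I(p_\tau)$. So for smooth positive data,
$$
h^{-1}\sum_k\Gamma_k\to\tfrac14\big(I(q_0)-I(p_T)\big).
$$

For $d\ge3$, take instead $b_i=\sqrt d\,\sin(m\vartheta_{i+1})$, with $m=\lfloor\sqrt d\rfloor$ and cyclic indices, and let $q_0$ be uniform. This drift satisfies (2.1) and is divergence free. Then $I(q_0)=0$, $\Theta=d^2m^2$, and
$$
h^{-1}\sum_k\Gamma_k\to\tfrac14Td^2m^2\ge\tfrac1{16}Td^3 .
$$

The factor $d\log^2(1/\delta)$ also cannot be removed from the variational bound by a choice of $g$. For $b=0$, the identity $I(p_\tau)=-\int p_\tau\Delta\log p_\tau$ gives
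$$
\sqrt{d\,\Theta}\ge I(p_\tau)=-2\tfrac d{d\tau}\operatorname{Ent}(p_\tau).
$$
By the Cauchy–Schwarz inequality, the limit (4.4) is then at least $d^{-1}\big(\operatorname{Ent}(q_0)-\operatorname{Ent}(p_{\tau(T)})\big)^2$. For $q_0=K_\delta(x,\cdot)$, with $d$ and $\tau(T)$ fixed, this is $(\frac14+o(1))\,d\log^2(1/\delta)$ as $\delta\to0$.

### 5.3. The sphere

Let $b=0$ and let $p_{\rm pr}$ be uniform. The $l$-th eigenvalue of $-\Delta$ is at least $ld$ and has multiplicity at most $(d+1)^l$. The addition theorem gives
$$
\mu(\tau)\le\sum_{l\ge1}\big((d+1)\mathrm e^{-d\tau/2}\big)^l .
$$
For $\varepsilon\in(0,1)$, this is at most $\varepsilon$ once $\tau\ge\frac2d\log\frac{2(d+1)}\varepsilon$. By Corollary 4.4, for every $q_0$ and $\delta\le c_0/(\kappa^2d)$,
$$
N=O\Big(\frac d\varepsilon\log^2\frac1{\delta\varepsilon}\Big)
$$
steps suffice for $H(q_1|\hat q_1)\le\mathcal E_1+2\varepsilon$.

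## 6. Conclusion

The RDDPM loss approximates score matching at first order, uniformly in the data and in bounded networks. Under a symmetric acceptance rule, its irreducible part has a bound that is sharp in the step size, the dimension and the Fisher information, and its leading term is explicit. Our lower bounds concern the loss and the variational bound. They do not exclude faster convergence of the final marginal alone.

## Appendix A. Proofs of the continuous-time limit

In this appendix, constants may depend on $\mathcal M$, $b$, $\kappa$, $\bar\tau$ and the solver. The three lemmas used below are proved at the end.

**Proof of Theorem 4.1.** Put $M_s=1+\max_k\|s_k\|_\infty^2$. We first treat the symmetric rule.

*Step 1: one step of the loss.* Write $h=h_k$ and $a(x,y)=\frac12(|w|^2-|u|^2)$. Since $\sqrt h\,v^{(k)}=u-hb(x)$,
$$
\lambda_k(s)=\mathbb E\Big[\frac ah+b(x)\cdot u-\frac h2|b(x)|^2-(s-b)(y)\cdot w+\frac h2|(s-b)(y)|^2\Big].
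$$
The cutoff has an exponentially small effect, so $\mathbb E[u|x]=hb(x)+O(h^2)$. Lemma A.2 gives $\mathbb E[a/h\,|\,x]=O(h^2)$. It also shows that $\partial_tK_t(|b|^2)$ is bounded, so $\mathbb E|b(y)|^2=\mathbb E|b(x)|^2+O(h)$. Finally, $\mathbb E[w|y]=h(s^*_{k+1}-b)(y)$. Combining these facts,
$$
\lambda_k(s)=h_k\int\Big[\tfrac12|s|^2q_{k+1}-(s-b)\cdot q_{k+1}s^*_{k+1}\Big]+O(h_k^2), \tag{A.1}
$$
with a remainder independent of $s$.

*Step 2: the minimizer.* The first bound in (4.2) is part of Lemma A.3. With the kernel $R_t$ of Lemma A.2,
$$
q_{k+1}s^*_{k+1}-\nabla q_{k+1}=R^*_{h_k}q_k .
$$
Since $R\in\mathcal A^1\subset\mathcal D^1\mathcal A^2$, Lemma A.1 gives
$$
\|R_{h_k}^*\rho\|_1\le C\min\{\bar h^{1/2}\|\rho\|_1,\ \bar h\|\rho\|_{1,1}\}.
$$
If $\tau_{k+1}\le4\bar h$, the first alternative gives $\|R^*_{h_k}q_k\|_1\le C\bar h\tau_{k+1}^{-1/2}$. Otherwise $\tau_k\ge\tau_{k+1}/2$, and
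$$
\|R^*_{h_k}q_k\|_1\le C\bar h\|p_{\tau_k}\|_{1,1}+C\bar h^{1/2}\|q_k-p_{\tau_k}\|_1\le C\bar h\tau_{k+1}^{-1/2}.
$$
Together with Lemma A.3, this proves (4.2). Now compare (A.1) with (2.4) and use $\sum_kh_k\tau_{k+1}^{-1/2}\le2\sqrt{\tau_N}$. This gives (4.1).

*Step 3: other solvers.* By (2.3), $|\mathcal L_\tau(s_k)|\le CM_s\tau^{-1/2}$. So for the symmetric rule, (4.1) implies $|\sum_k\lambda_k|\le CM_s$ for every initial law and every allowed step sequence.

Consider the hybrid chain that uses the given solver before step $j$ and the symmetric rule from step $j$ on. Hybrids $j$ and $j+1$ differ only in the kernel of step $j$. By admissibility, the two kernels differ by at most $C\mathrm e^{-c/h_j}$ in total variation.

The integrand of $\lambda_j$ is a function of $(x,y)$ bounded by $CM_s/h_j$. The conditional expectation of the sum of all later terms, given $x^{(j+1)}$, is bounded by $CM_s$, by the preceding bound with a point mass as initial law. Changing the solver therefore changes $\sum_k\lambda_k$ by at most
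$$
CM_s\sum_jh_j^{-1}\mathrm e^{-c/h_j}\le CM_s\sum_jh_j^2\le CM_s\bar h .\qquad\square
$$

**Proof of Corollary 4.2.** The last sum in (4.1) is the integral of the step function equal to
$$
g(t_k)^2\,\mathcal L_{\tau_{k+1}}\big(s_\theta(\cdot,t_{k+1})\big)\qquad\text{for }t\in(t_k,t_{k+1}].
$$
Both $\tau_{k+1}$ and $\tau(t)$ are at least $ct$. The step function is therefore dominated by $Ct^{-1/2}$. It converges pointwise to the integrand in $D_N$, which proves (a).

In (b), replacing $g(t_k)$ and $s_\theta(\cdot,t_{k+1})$ by their values at $t$ costs $Cht^{-1/2}$. For Lipschitz $s$,
$$
\mathcal L_\tau(s)=\int\big[\tfrac12|s|^2+\operatorname{div}(s-b)\big]p_\tau,
$$
and the bracket is bounded. The remaining error is thus at most $C\|p_{\tau_{k+1}}-p_{\tau(t)}\|_1$, where $|\tau_{k+1}-\tau(t)|\le Ch$. By (2.3), $\|\partial_\tau p_\tau\|_1\le C/\tau$ in general, and $\|\partial_\tau p_\tau\|_1\le C\tau^{-1/2}$ if $q_0\in W^{1,1}$. Integrating $\min\{1,h/t\}$, respectively $ht^{-1/2}$, proves (b).

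For (c), formulas (3.3) and (4.2) give
$$
H(\mathbb Q^{(N)}|\mathbb P^{(N)})=\sum_k\lambda_k(s_{k+1})+\operatorname{Ent}(q_0)-\operatorname{Ent}(p_{\tau(T)})+O\big(h+|\tau_N-\tau(T)|\big).
$$
The error term is $o(1)$, and it is $O(h)$ for Lipschitz $g$. As in [15], the Fokker–Planck equation gives
$$
\mathcal L_\tau(s)-\tfrac d{d\tau}\operatorname{Ent}(p_\tau)=\tfrac12\int|s-\nabla\log p_\tau|^2p_\tau .
$$
It remains to check that $\operatorname{Ent}(p_\tau)\to\operatorname{Ent}(q_0)$ as $\tau\to0$. One inequality is lower semicontinuity. The other follows from the data processing inequality $\int p_\tau\log(p_\tau/\mathrm e^{\tau L^*}1)\le\operatorname{Ent}(q_0)$, since $\mathrm e^{\tau L^*}1\to1$ uniformly. $\square$

We now present the lemmas. Let $\Omega=\{(x,y):r<1/\kappa\}$ and $\psi=\frac12|u|^2$. For $m\ge0$, let $\mathcal A^m$ consist of finite sums of operator families $A_t\varphi(x)=\int A_t(x,y)\varphi(y)\,dy$, $0<t\le h_*$, with kernels
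$$
t^{\,i-d/2}(y-x)^\alpha\,\beta(t,x,y)\,\mathrm e^{-\psi/t},\qquad i\in\mathbb Z,\quad 2i+|\alpha|\ge m,\quad \beta\in C_c^\infty([0,h_*]\times\Omega). \tag{A.2}
$$
We call $2i+|\alpha|$ the weight of the term. By Taylor's formula, a smooth factor that is $O(r^j)$ raises the weight by $j$. Products such as $\mathcal A^m\mathcal D^j$ denote finite sums of compositions.

**Lemma A.1.**

*(i) $\mathcal D^j\mathcal A^m=\mathcal A^m\mathcal D^j$, and $\mathcal A^{m+1}\mathcal D^1\subset\mathcal A^m$.*

*(ii) If $A\in\mathcal A^m$, then $A_t$ and $A_t^*$ have norm $O(t^{m/2})$ on $L^p$ for $1\le p\le\infty$, on finite measures, and on $W^{j,2}$ for every $j\in\mathbb Z$.*

*(iii) If $m$ is odd, then $\mathcal A^m\subset\mathcal A^{m+1}\mathcal D^1$.*

*Proof.* For a vector field $X$, the commutator $[X,A_t]$ has kernel $(X_x+X_y+\operatorname{div}X(y))A_t(x,y)$. The field $X_x+X_y$ is tangent to the diagonal. Hence $(X_x+X_y)(y-x)=O(r)$ and $(X_x+X_y)\psi=O(r^2)$, so the commutator lies in $\mathcal A^m$. A single derivative of (A.2) lowers the weight by at most one. This proves (i).

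Since $\psi\ge r^2/8$, the kernel has integral $O(t^{m/2})$ in absolute value in each variable. Schur's test gives the bounds on $L^p$ and on measures. The bounds on $W^{j,2}$ follow from (i) for $j\ge0$, and by duality for $j<0$.

For (iii), it suffices to consider a term of weight exactly $m$, so that $|\alpha|$ is odd. On $\Omega$, the field $\nabla_y\psi=P_yu$ vanishes only on the diagonal, and does so transversally. By Hadamard's lemma, one factor of $(y-x)^\alpha$ can be written as a smooth combination of functions $X_y\psi$. Use
$$
(X_y\psi)\,\mathrm e^{-\psi/t}=-t\,X_y\mathrm e^{-\psi/t}
$$
and integrate by parts. This gives terms with indices $(i+1,|\alpha|-1)$ composed with elements of $\mathcal D^1$; these have weight $m+1$. It also gives terms with indices $(i+1,|\alpha|-2)$, which are absent when $|\alpha|=1$. Induction on $|\alpha|$ finishes the proof. $\square$

**Lemma A.2.** *Define $E_t=\partial_tK_t-K_tL$ and*
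$$
R_t(x,y)=K_t(x,y)\big(w/t+b(y)\big)-\nabla_yK_t(x,y).
$$
*Then $E\in\mathcal A^2\mathcal D^2$, each component of $R$ lies in $\mathcal A^1$, and $\int K_t(x,y)a(x,y)\,dy=O(t^3)$ uniformly in $x$.*

*Proof.* The function $1-Z_t(x)$ and all its derivatives are $O(\mathrm e^{-c/t})$. Moreover,
$$
\gamma_{tb,t}(u)=(2\pi t)^{-d/2}\mathrm e^{-\psi/t}\,\mathrm e^{b\cdot u-t|b|^2/2}.
$$
Hence $K\in\mathcal A^0$.

In the chart $\Phi_x$, put $L_x=\frac12\Delta_u+b(x)\cdot\nabla_u$. Then
$$
\partial_tK_t\varphi(x)=Z_t(x)^{-1}\int\gamma_{tb(x),t}\,L_x(\chi\varphi)\,du-(\partial_t\log Z_t)\,K_t\varphi(x).
$$
The metric in this chart is $\mathrm{Id}+F^\top F=\mathrm{Id}+O(r^2)$. So $L_x-L$ has second-order coefficients $O(r^2)$ and first-order coefficients $O(r)$. Derivatives of $\chi$ vanish near the diagonal, and $\partial_tZ_t$ vanishes to infinite order at $t=0$. Therefore $E\in\mathcal A^2\mathcal D^2+\mathcal A^1\mathcal D^1$, which equals $\mathcal A^2\mathcal D^2$ by Lemma A.1(iii).

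Differentiating (3.1) and using $w=-P_y(u+f_x(u))$ gives $R_t=K_t\varrho$, where
$$
\varrho=\frac wt+b(y)-\nabla_y\log K_t=-\frac{P_yf_x(u)}t+b(y)-P_yb(x)-\nabla_y\log(\chi J). \tag{A.3}
$$
By (2.2), $P_yf_x(u)=O(r^3)$. The functions $b(y)-P_yb(x)$ and $\nabla_y(\chi J)$ are $O(r)$. Thus $R\in\mathcal A^1$.

Finally, Pythagoras' theorem gives $a=\frac12(|f_x(u)|^2-|f_y(w)|^2)=O(r^4)$. Since $w=-u+O(r^2)$, the quartic Taylor term of $a$ is unchanged, up to $O(r^5)$, when $x$ and $y$ are exchanged. But $a$ is antisymmetric, so $a=O(r^5)$. Hence the kernel $K_ta/t$ lies in $\mathcal A^3\subset\mathcal A^4\mathcal D^1$. Applying this operator to the constant function $1$ gives the last claim. $\square$

**Lemma A.3.** *For the symmetric rule, put $q(t)=K^*_{t-\tau_k}q_k$ for $t\in(\tau_k,\tau_{k+1}]$, and $q(0)=q_0$. Then*
$$
\|q(t)-p_t\|_{m,1}\le C\bar h\,t^{-m/2},\qquad m=0,1 .
$$
*For each $\varepsilon>0$, we also have $\sup_{\varepsilon\le t\le\tau_N}\|q(t)-p_t\|_{C^3}\to0$ as $\bar h\to0$.*

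*Proof.* Let $\underline t=\tau_k$ for $t\in(\tau_k,\tau_{k+1}]$. The curve $q(t)$ is weakly continuous and solves $\partial_tq=L^*q+E^*_{t-\underline t}\,q(\underline t)$. By Duhamel's formula,
$$
q(\tau)-p_\tau=\int_0^\tau\mathrm e^{(\tau-t)L^*}E^*_{t-\underline t}\,q(\underline t)\,dt. \tag{A.4}
$$
Since $E\in\mathcal A^2\mathcal D^2=\mathcal D^2\mathcal A^2\subset\mathcal A^0$, Lemma A.1 and (2.3) give, for $t\le\bar h$,
$$
\|E_t^*\rho\|_1\le C\min\{\|\rho\|_1,\ \bar h\|\rho\|_{2,1}\},\qquad
\|\mathrm e^{\tau L^*}E_t^*\rho\|_{m,1}\le C\bar h\,\tau^{-1-m/2}\|\rho\|_1 .
$$
If $\tau\le4\bar h$, the first estimate bounds (A.4) in $W^{m,1}$ by $C\tau^{1-m/2}\le C\bar h\tau^{-m/2}$.

If $\tau>4\bar h$, use the second estimate for $t\le\tau/2$. For $t>\tau/2$ we have $\underline t\ge\tau/4$, so $\|p_{\underline t}\|_{2,1}\le C/\tau$. There we apply the first estimate separately to $p_{\underline t}$ and to $q(\underline t)-p_{\underline t}$. The result is
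$$
\|q(\tau)-p_\tau\|_{m,1}\le C\bar h\,\tau^{-m/2}+C\int_{\tau/2}^\tau(\tau-t)^{-m/2}\|q(\underline t)-p_{\underline t}\|_1\,dt .
$$
Grönwall's inequality gives the case $m=0$. Inserting that bound gives the case $m=1$.

For the last claim, we show by induction on $j\ge-d$ that, for each $\varepsilon>0$, the family $q(t)$, $t\ge\varepsilon$, is bounded in $W^{j,2}$ uniformly for small $\bar h$. For $j=-d$ this holds for all probability measures. For the inductive step, start Duhamel's formula at time $\varepsilon/2$. Then use the second estimate in (2.3), the boundedness of $E_t^*$ on $W^{j,2}$, and the inductive hypothesis with $\varepsilon/4$. Interpolation between these bounds and the $L^1$ bound gives convergence in $C^3$. $\square$

## Appendix B. Proofs of the non-asymptotic bounds

Multiplying lengths by $\kappa$ and times by $\kappa^2$, we may assume $\kappa=1$. In this appendix, $C$, $c$ and the constants in $O(\cdot)$ are universal. We choose $c_0$ sufficiently small; in particular $\Lambda\ge1$.

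**Proof of Theorem 4.3.** Put $I_k=I(q_k)$. By Lemma B.1,
$$
\mathcal B_k(\nabla\log q_{k+1})\le2h_k\big(I_k-I_{k+1}+Cd^3h_k\big), \tag{B.1}
$$
and the bracket is nonnegative. Replacing the factor $h_k$ in front by $\bar h$ and summing proves (a).

For (b), we first show that there is a universal $A$ such that, for every $q_0$,
$$
I_k\le A\,(d/\tau_k+d^2),\qquad k\ge1. \tag{B.2}
$$
If $h_k\ge\tau_k$, which includes $k=0$, then Lemma B.1 gives $I_{k+1}\le Cd/h_k\le2Cd/\tau_{k+1}$.

If $h_k<\tau_k$, then $d/\tau_k-d/\tau_{k+1}\le2dh_k/\tau_{k+1}^2$. The last two inequalities in (B.3) imply
$$
I_{k+1}+c\,h_kI_{k+1}^2/d\le I_k+Cd^3h_k .
$$
Suppose (B.2) holds at $k$ and fails at $k+1$. It would follow that
$$
cA^2\big(d/\tau_{k+1}^2+d^3\big)<2Ad/\tau_{k+1}^2+Cd^3,
$$
which is false for large $A$. This proves (B.2) by induction.

Now let $m_k=\min\{\tau_k,1/d\}$. This sequence is nondecreasing, $m_1=\delta$, and $I_k\le2Ad/m_k$. Replace the factor $h_k$ in front of the bracket in (B.1) by $\eta m_k$ and sum by parts:
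$$
\begin{aligned}
\mathcal R_1&\le2\eta\Big(m_1I_1+\sum_{k=2}^{N-1}(m_k-m_{k-1})I_k+Cd^2\tau_N\Big)\\
&\le C\eta d\Big(1+\sum_{k=2}^{N-1}\log\frac{m_k}{m_{k-1}}+d\tau_N\Big)\le C\eta d\Lambda .
\end{aligned}
$$

Finally, set $\|s\|^2=\sum_{k\ge j}\frac{h_k}2\int|s_{k+1}|^2q_{k+1}$ and $\Gamma=\sum_{k\ge j}\Gamma_k$. By (3.2),
$$
\sum_{k\ge j}\mathcal B_k(s_{k+1})=\Gamma+\|s-s^*\|^2,\qquad \mathcal R_j=\Gamma+\|\nabla\log q-s^*\|^2 .
$$
Thus $\Gamma\le\mathcal R_j$. Inequality (4.3) is the triangle inequality for the three points $(\sqrt\Gamma,s^*)$, $(0,s)$ and $(0,\nabla\log q)$. $\square$

**Proof of Corollary 4.4.** Apply (3.3) to the chain from step $j$ on. The data processing inequality and (3.2) give
$$
H(q_j|\hat q_j)\le H(q_N|p_{\rm pr})+\mathcal E_j+\mathcal R_j .
$$
Let $\tilde p=\mathrm e^{(\tau_N-\tau_j)L^*}q_j$. By the chain rule for relative entropy and Lemma B.3,
$$
H(q_N|p_{\rm pr})=H(q_N|\tilde p)+\int q_N\log\frac{\tilde p}{p_{\rm pr}}\le Cd^3\sum_{k\ge j}h_k^2+\mu(\tau_N-\tau_j).
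$$
The first term on the right is at most $Cd^3\bar h\tau_N$ in case (a), and at most $C\eta d\Lambda$ in case (b).

In case (b), $\tau_k$ grows by the factor $1+\eta$ until it reaches $1/d$, and by $\eta/d$ per step afterwards. Hence $N\le C\Lambda/\eta$, so $\eta d\Lambda\le Cd\Lambda^2/N$. The bound on the first step is (B.5) below. $\square$

We now present the lemmas. Each concerns one step of size $h$, with $dh\le c_0$. We write $K=K_h$, and $\mathbb E_x$ for the expectation over $y\sim K(x,\cdot)$. Where $K>0$, define
$$
z=\frac uh-b(x),\qquad \ell=-\frac h2|z|^2+\log\chi-\log Z_h(x),\qquad e=B\nabla_x\ell+\nabla_y\log K .
$$
Thus $K=(2\pi h)^{-d/2}J\exp\ell$. Let $\varrho$ be as in (A.3), with $t=h$.

**Lemma B.1.** *Let $q_{k+1}=K_h^*q_k$, $I=I(q_k)$ and $I'=I(q_{k+1})$. Then $I'\le Cd/h$. If $I<\infty$, there is $V\ge0$ such that*
$$
\begin{gathered}
\mathcal B_k(\nabla\log q_{k+1})\le hV+Cd^3h^2,\\
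I'+\tfrac12V\le I+Cd^3h,\qquad I'\le C\sqrt{dV/h}+Cd^2.
\end{gathered} \tag{B.3}
$$

*Proof.* We use the estimates of Lemma B.2 throughout. Put $S'=\nabla\log q_{k+1}(y)$. Differentiating $q_{k+1}=K^*q_k$ gives $S'=\mathbb E[\nabla_y\log K\,|\,y]$. Hence $I'\le\mathbb E|\nabla_y\log K|^2\le Cd/h$.

Let $I<\infty$, and set
$$
S=\nabla\log q_k(x),\qquad Y=BS+e,\qquad V=\mathbb E|Y-S'|^2 .
$$

*Step 1: the first inequality.* The density $\nu_y(w)$ is proportional to $q_k(x)\exp\ell(x,y)$. Since $\sqrt\chi$ is smooth, $\sqrt{\nu_y}$ belongs to $W^{1,2}(T_y)$ and has compact support. Using $D\Phi_y(w)=B^\top$,
$$
\nabla_w\log\nu_y=B(S+\nabla_x\ell)=Y-\nabla_y\log K .
$$
The left side has mean zero under $\nu_y$. Therefore
$$
\mathbb E[Y|y]=S',\qquad \mathbb E|Y|^2=I'+V .
$$
Moreover,
$$
\nabla_w\log\big(\nu_y/\gamma_{h(S'-b(y)),h}\big)=Y-S'+\varrho .
$$
The Gaussian logarithmic Sobolev inequality [12] states that $H(\nu|\gamma_{m,h})\le\frac h2\int|\nabla\log(\nu/\gamma_{m,h})|^2\,d\nu$. With (3.4), it gives
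$$
\mathcal B_k(\nabla\log q_{k+1})\le hV+h\,\mathbb E|\varrho|^2-\mathbb E\log\chi\le hV+Cd^3h^2 .
$$

*Step 2: the second moment of $Y$.* We have $|BS|^2=|S|^2+|FS|^2$, and $S$ depends only on $x$. Hence
$$
\begin{aligned}
I'+V&=\mathbb E|BS|^2+2\,\mathbb E\big[S\cdot\mathbb E_x(B^\top e)\big]+\mathbb E|e|^2\\
&\le(1+Cdh)I+Cd^2h\sqrt I+Cd^3h\\
&\le I+Ch(dI+d^3).
\end{aligned}
$$
In the other direction, $|S|\le|BS|\le|Y|+|e|$. Together these give
$$
I\le2(I'+V)+Cd^2,\qquad I'+V\le I+Cdh\,(I'+V)+Cd^3h. \tag{B.4}
$$

*Step 3: the third inequality.* Since $I'=\mathbb E[S'\cdot\nabla_y\log K]$,
$$
\begin{aligned}
I'&=\mathbb E[(S'-Y)\cdot\nabla_y\log K]+\mathbb E\big[S\cdot\mathbb E_x(B^\top\nabla_y\log K)\big]+\mathbb E[e\cdot\nabla_y\log K]\\
&\le C\sqrt{dV/h}+Cd\sqrt I+Cd^2 .
\end{aligned}
$$
Insert the first bound of (B.4). Then use $d\le\sqrt{d/h}$, and absorb the term $Cd\sqrt{I'}$ by Young's inequality. This gives the third inequality in (B.3).

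*Step 4: the second inequality.* By Step 3, the term $Cdh\,I'$ in (B.4) is at most $C\sqrt{d^3hV}+Cd^3h\le V/4+Cd^3h$. The term $Cdh\,V$ is at most $V/4$ when $c_0$ is small. This proves the second inequality. $\square$

**Lemma B.2.** *There is a function $\omega(x,y)\ge0$ with $\mathbb E_x\omega^2\le Cd^3h$ such that*
$$
|e|+|\varrho|+|Bz+\nabla_y\log K|+|Bb(x)-b(y)|\le C\omega .
$$
*Moreover, $\mathbb E_xr^2\le Cdh$, $-\mathbb E_x\log\chi\le Ch^2$, and*
$$
\mathbb E_x|\nabla_y\log K|^2\le Cd/h,\qquad |\mathbb E_x(B^\top\nabla_y\log K)|\le Cd,\qquad |\mathbb E_x(B^\top e)|\le Cd^2h .
$$

*Proof.* *Step 1: the cutoff.* We have $\chi=1$ for $|u|\le1/8$. Since $h|b|\le dh\le c_0$, Gaussian concentration shows that $\gamma_{hb(x),h}$ gives mass at most $\mathrm e^{-c/h}$ to $\{|u|>1/8\}$. Hence $Z_h\ge1/2$ and
$$
\mathbb E_xr^j\le C_j(dh)^{j/2},\qquad \mathbb E_x|z|^2\le Cd/h. \tag{B.5}
$$
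The functions $\chi|\nabla\log\chi|^2$ and $-\chi\log\chi$ are universally bounded and vanish for $|u|\le1/8$. So $\mathbb E_x|\nabla\log\chi|^2$ and $-\mathbb E_x\log\chi$ are $O(\mathrm e^{-c/h})$, where $\nabla$ acts on either variable.

By the Cauchy–Schwarz inequality, the cutoff changes the mean of a function of $u$ by at most $C\mathrm e^{-c/h}$ times its Gaussian $L^2$ norm. Powers of $d\le1/h$ are absorbed by the exponential. In particular, $\mathbb E_xz=O(\mathrm e^{-c/h})$.

*Step 2: derivatives.* Let $\mathrm{II}=D^2f_x(0)$ be the second fundamental form, and let $X\in T_x$. Along $X$, a parallel orthonormal frame $(U_i)$ of $T_x$ has derivative $\mathrm{II}[X,U_i]$. Jacobi's formula for $J=|\det(P_y|_{T_x})|$ therefore gives
$$
X\cdot\nabla_x\log J=\sum_iBU_i\cdot\mathrm{II}[X,U_i]=\operatorname{tr}\big(F^\top\mathrm{II}[X,\cdot]\big). \tag{B.6}
$$
Differentiating $J=\det(\mathrm{Id}+F^\top F)^{-1/2}$ in $u$ gives
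$$
X\cdot B^\top\nabla_y\log J=-\operatorname{tr}\big((\mathrm{Id}+F^\top F)^{-1}F^\top D^2f_x(u)[X,\cdot]\big). \tag{B.7}
$$
The singular values of $B$ lie in $[1,\sqrt2]$, so both gradients of $\log J$ are $O(dr)$.

Next,
$$
-\frac h2|z|^2=-\frac{|P_x(y-x)|^2}{2h}+b(x)\cdot(y-x)-\frac h2|b(x)|^2 .
$$
The gradient of this function in $y$ is $-P_yz$. Its derivative in $x$ along $X$ is
$$
z\cdot X-h^{-1}\,\mathrm{II}[X,u]\cdot f_x(u)+Db(x)[X]\cdot\big(y-x-hb(x)\big).
$$
Set
$$
\omega_0=r^3/h+dr+d^2h+|\nabla_x\log\chi|+|\nabla_y\log\chi| .
$$
Step 1 gives $\mathbb E_x\omega_0^2\le Cd^3h$. By (2.1) and (2.2),
$$
\nabla_x\ell=z-\nabla\log Z_h+O(\omega_0),\qquad \nabla_y\log K=-P_yz+O(\omega_0). \tag{B.8}
$$

We also have two exact identities:
$$
\mathbb E_x[\nabla_x\ell+\nabla_x\log J]=0,\qquad \mathbb E_x[B^\top\nabla_y\ell]=0. \tag{B.9}
$$
The first is the derivative of $\int K(x,y)\,dy=1$. The second holds because $B^\top\nabla_y\ell=\nabla_u\ell$, and $u$ has a smooth compactly supported density proportional to $\exp\ell$.

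The first identity and (B.8) give $|\nabla\log Z_h|\le C\sqrt{d^3h}$. We may therefore take $\omega=\omega_0+|\nabla\log Z_h|$. By (2.1) and (2.2),
$$
(B-P_y)z=P_yFz=O(r^2|z|)=O(\omega),\qquad |b(y)-b(x)|+|Fb(x)|\le Cdr .
$$
Together with (A.3) and (B.8), this proves the pointwise bounds. The bound on $\mathbb E_x|\nabla_y\log K|^2$ follows from (B.5) and (B.8). By (B.9), $\mathbb E_x(B^\top\nabla_y\log K)=\mathbb E_x(B^\top\nabla_y\log J)=O(d)$.

*Step 3: cancellation in the mean of $B^\top e$.* Since $B^\top B=\mathrm{Id}+F^\top F$, the identities (B.9) give
$$
\mathbb E_x(B^\top e)=\mathbb E_x\big[F^\top F\,\nabla_x\ell-\nabla_x\log J+B^\top\nabla_y\log J\big].
$$
Put $F_0=\mathrm{II}[u,\cdot]$. By (2.1), $F=F_0+O(r^2)$ and $D^2f_x(u)=\mathrm{II}+O(r)$. By (B.6)–(B.8), the expression in brackets equals
$$
Q(u)+O\big(r^4/h+dr^2+r^2\omega\big),
$$
where
$$
X\cdot Q(u)=h^{-1}F_0X\cdot F_0u-2\operatorname{tr}\big(F_0^\top\mathrm{II}[X,\cdot]\big).
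$$
By (B.5), the remainder has mean $O(d^2h)$.

The polynomial $Q$ is odd, and $\|DQ(u)\|\le C(|u|^2/h+d)$. For a standard Gaussian $v$, it follows that
$$
\big|\mathbb E\,Q(hb+\sqrt hv)\big|=\big|\mathbb E[Q(hb+\sqrt hv)-Q(\sqrt hv)]\big|\le Cd\cdot h|b|\le Cd^2h .
$$
By Step 1, the cutoff changes this mean by $O(\mathrm e^{-c/h})$. $\square$

**Lemma B.3.** *For every $x$, $H\big(K_h(x,\cdot)\,|\,p_h(x,\cdot)\big)\le Cd^3h^2$.*

*Proof.* For a smooth function $\varphi$, put $\phi_t=\log\big(\mathrm e^{(h-t)L}\exp\varphi\big)$. Then $\partial_t\phi_t=-L\phi_t-\frac12|\nabla\phi_t|^2$. In this proof, $\mathbb E_x$, $z$ and $\omega$ refer to the step size $t\le h$.

The Gaussian $\gamma_{tb(x),t}$ solves the continuity equation with velocity $U=b(x)+z/2$. Also, integration by parts on $\mathcal M$ gives
$$
\mathbb E_xL\phi_t=\mathbb E_x\big[(b(y)-\tfrac12\nabla_y\log K_t)\cdot\nabla\phi_t\big].
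$$
Therefore
$$
\begin{aligned}
\frac d{dt}K_t\phi_t(x)={}&\mathbb E_x\Big[\big(BU-b(y)+\tfrac12\nabla_y\log K_t\big)\cdot\nabla\phi_t\Big]\\
&+\operatorname{Cov}_x\big(U\cdot\nabla_u\log\chi,\ \phi_t\big)-\tfrac12\mathbb E_x|\nabla\phi_t|^2 .
\end{aligned}
$$
By Lemma B.2, the vector in round brackets in the first term is $O(\omega)$.

The function $|u|^2+|f_x(u)|^2$ is convex on $\{|u|<1\}$, because its Hessian is at least $(2-|u|^2)\,\mathrm{Id}$. Hence $\chi$ is log-concave in $u$. The Brascamp–Lieb inequality [7] states that a Gaussian with covariance $t\,\mathrm{Id}$, reweighted by a log-concave function, satisfies $\operatorname{Var}\phi\le t\,\mathbb E|\nabla_u\phi|^2$. Moreover, $\mathbb E_x|U\cdot\nabla_u\log\chi|^2\le Ct^{-2}\mathrm e^{-c/t}\le C$.

With $G=(\mathbb E_x|\nabla\phi_t|^2)^{1/2}$, we obtain
$$
\frac d{dt}K_t\phi_t(x)\le C\sqrt{d^3t}\;G-\tfrac12G^2\le Cd^3t .
$$
Integration over $(0,h)$ gives $K_h\varphi(x)-\log(\mathrm e^{hL}\exp\varphi)(x)\le Cd^3h^2$. By the Donsker–Varadhan formula, the supremum of the left side over $\varphi$ is the relative entropy. $\square$

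## Appendix C. Proof of the leading-order formula

**Proof of Theorem 4.5.** Fix $\varepsilon\in(0,T)$, and let $j$ be the first index with $t_j\ge\varepsilon$.

*Step 1: steps after time $\varepsilon$.* By Lemma A.3, for $k\ge j$ and large $N$, the functions $\log q_k$ are bounded in $C^3$, and $\log q_k-\log p_{\tau(t_k)}\to0$ in $C^3$ uniformly in $k$. Put
$$
m=\nabla\log q_k(y)-b(y),\qquad A=\big(\nabla^2\log q_k-\nabla b-(\nabla b)^\top\big)(y).
$$
Let $x=\Phi_y(w)$. The Christoffel symbols of this chart vanish at $w=0$. Also $y-x=-w-f_y(w)$, and $b(x)\cdot f_y(w)=O(|w|^3)$ by (2.2). Hence
$$
\log\frac{q_k(x)}{q_k(y)}+b(x)\cdot(y-x)=m\cdot w+\tfrac12Aw\cdot w+O(|w|^3).
$$
The proof of Lemma A.2 showed that $|u|^2=|w|^2+O(|w|^5)$. Consequently, $\nu_y$ is proportional to
$$
\chi\,\gamma_{h_km,h_k}(w)\exp\Big(\tfrac12Aw\cdot w+O\big(|w|^3+h|w|+|w|^5/h+h^2\big)\Big).
$$

Write $w=h_km+\sqrt{h_k}\,v$. Since $\nu_y(w)\le Ch^{-d/2}\mathrm e^{-c|w|^2/h}$, the region $|v|>h^{-1/10}$ contributes $O(h^3)$ to the mass, to the mean of $v$, and to the relative entropy. On the complementary region,
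$$
\frac{\nu_y}{\gamma_{h_km,h_k}}=1+\frac{h_k}2\big(Av\cdot v-\operatorname{tr}A\big)+O\big(h^{3/2}(1+|v|^5)\big).
$$
Now use $\rho\log\rho-\rho+1=\frac12(\rho-1)^2+O(|\rho-1|^3)$ and the Gaussian identity $\operatorname{Var}(Av\cdot v)=2\|A\|_{\rm HS}^2$. This gives
$$
H(\nu_y|\gamma_{h_km,h_k})=\tfrac14h_k^2\|A\|_{\rm HS}^2+O(h^{5/2}).
$$
The mean of $v$ under $\nu_y$ is $O(h^{3/2})$, because the term of order $h$ is even. Optimizing the mean of the Gaussian therefore lowers the relative entropy by only $O(h^3)$. By (3.4) and convergence of Riemann sums,
$$
N\sum_{k\ge j}\Gamma_k\to\frac T4\int_\varepsilon^T\Theta(\tau(t))\,g(t)^4\,dt. \tag{C.1}
$$
Since every $\Gamma_k$ is nonnegative, letting $\varepsilon\to0$ proves the lower bound in (4.4).

*Step 2: infinite Fisher information.* With $S=\nabla\log p_\tau$, the Fokker–Planck equation and Bochner's formula give
$$
\frac d{d\tau}I(p_\tau)=-\int\Big[\|\nabla S\|_{\rm HS}^2+\operatorname{Ric}(S,S)+2\,\nabla b[S]\cdot S+2\,S\cdot\nabla\operatorname{div}b\Big]p_\tau. \tag{C.2}
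$$
Moreover,
$$
I(p_\tau)=-\int p_\tau\operatorname{div}S\le\Big(d\int\|\nabla S\|^2_{\rm HS}\,p_\tau\Big)^{1/2}.
$$
Thus $|\frac d{d\tau}I(p_\tau)|\le C(1+\Theta(\tau))$.

If the integral in (4.4) is finite, then $I(p_\tau)$ stays bounded as $\tau\to0$, and lower semicontinuity gives $I(q_0)<\infty$. So if $I(q_0)=\infty$, the integral is infinite, and Step 1 proves (4.4).

*Step 3: finite Fisher information.* Summing (B.1) over $k<j$ and using $I(q_j)\to I(p_{\tau(\varepsilon)})$ gives
$$
\limsup_{N\to\infty}N\sum_{k<j}\Gamma_k\le C\big(I(q_0)-I(p_{\tau(\varepsilon)})+C\varepsilon\big),
$$
with $C$ independent of $\varepsilon$. By lower semicontinuity, the upper limit of the right side as $\varepsilon\to0$ is at most zero. Together with (C.1), this proves (4.4). The limit is finite by Theorem 4.3(a).

*Step 4: the entropy criterion.* If $\operatorname{Ent}(q_0)=\infty$, then $\Gamma_0=\infty$, because $q_1$ is bounded.

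If $\operatorname{Ent}(q_0)<\infty$, use $\Gamma_k\le\mathcal B_k(b)$. By (A.1), $\lambda_k(b)=O(h)$. The entropies telescope, and $\operatorname{Ent}(q_j)\to\operatorname{Ent}(p_{\tau(\varepsilon)})$. With (C.1), we obtain
$$
\limsup_{N\to\infty}\sum_{k=0}^{N-1}\Gamma_k\le\operatorname{Ent}(q_0)-\operatorname{Ent}(p_{\tau(\varepsilon)})+C\varepsilon .
$$
Letting $\varepsilon\to0$ and using lower semicontinuity shows that $\sum_k\Gamma_k\to0$. $\square$

## References

[1] M. S. Akhtar, A. El Gadarri, V. F. Farias and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

[2] V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104, 1996.

[3] J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

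[4] N. Berline, E. Getzler and M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.

[5] K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.

[6] N. M. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11, 1965.

[7] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[8] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

[9] G. Ciccotti, T. Lelièvre and E. Vanden-Eijnden. Projection of diffusions on submanifolds: application to mean force computation. *Comm. Pure Appl. Math.* 61, 2008.

[10] G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.* 7, 2025.

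[11] V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh and A. Doucet. Riemannian score-based generative modelling. *NeurIPS*, 2022.

[12] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[13] J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[14] K. Jeon, M. Muehlebach and M. Tao. Efficient diffusion models under nonconvex equality and inequality constraints via landing. arXiv:2604.17838, 2026.

[15] Z. Liu, W. Zhang, C. Schütte and T. Li. Riemannian denoising diffusion probabilistic models. arXiv:2505.04338, 2025.

[16] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[17] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

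[18] D.-L. Vu and P. Rebentrost. Reverse quantum state diffusion from differential geometry. arXiv:2609.39861, 2026.

[19] X. Xu, Z. Zhang, Y. Nakahira, G. Qu and Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.

[20] E. Zappa, M. Holmes-Cerfon and J. Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. *Comm. Pure Appl. Math.* 71, 2018.

[21] Z. Zhan and M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626, 2026.
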